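# A SHORT PROOF OF THE EVTUSHENKO–GOLIKOV THEOREM ON THE AUGMENTED LAGRANGIAN OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

$\boxed{\mathbf{1.}}$ Evtushenko and Golikov [1, Theorem 1] gave an explicit range of penalty coefficients in which one minimization of the augmented Lagrangian produces the dual solution nearest to a prescribed point. They also gave a formula for the minimizer. Their formulas require the columns active at that dual solution to be linearly independent. In the same setting, we prove the theorem by testing two kinds of feasible directions and completing a square. This replaces both auxiliary Kuhn–Tucker systems of the original proof. The only result of optimization theory that it needs is linear programming duality.

Let $A$ be an $m\times n$ matrix, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The linear program and its dual are

$$f_*=\min_{x\in X}c^\top x,\qquad X=\{x\in\mathbb R^n_+ : Ax=b\},\tag{1}$$

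$$\max_{u\in U}b^\top u,\qquad U=\{u\in\mathbb R^m : A^\top u\le c\}.\tag{2}$$

For a given $\tilde u\in\mathbb R^m$ and a real number $\varepsilon>0$, we study the problem

$$\min_{x\in\mathbb R^n_+}H(x,\tilde u,\varepsilon),\qquad H(x,\tilde u,\varepsilon)=c^\top x+\tilde u^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon},\tag{3}$$

where the norm is Euclidean.

Suppose that (1) has a solution $x_*$, degenerate or not. By duality, the solutions of (2) form the nonempty closed convex set $U_*=\{u\in U: b^\top u=f_*\}$. Let $u_*$ be the point of $U_*$ nearest to $\tilde u$, and put

$$w=u_*-\tilde u,\qquad v_*=c-A^\top u_*\ge 0 .$$

Since $v_*^\top x_*=f_*-b^\top u_*=0$, the variables can be ordered in three blocks, any of which may be empty:

- block $L$, with $1\le i\le\ell$, where $x_*^i>0$ and $v_*^i=0$;
- block $S$, with $\ell<i\le k$, where $x_*^i=v_*^i=0$;
- block $N$, with $k<i\le n$, where $x_*^i=0$ and $v_*^i>0$.

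Write accordingly $A=[B\mid N]$ and $B=[B_L\mid B_S]$. The superscripts $L,S,N,B$ mark the corresponding parts of a vector. In this notation,

$$B^\top u_*=c^B,\qquad N^\top u_*<c^N,\qquad b=B_Lx_*^L.\tag{4}$$

As in [1], the matrix $B$ is taken to have rank $k$ (see Remark 1), and we define

$$\eta=(B^\top B)^{-1}(c^B-B^\top\tilde u)=(B^\top B)^{-1}B^\top w.\tag{5}$$

**Lemma 1.** *If $B$ has rank $k$, then $B\eta=w$ and $\eta^S\le0$.*

**Proof.** Let $d$ satisfy $B_L^\top d=0$ and $B_S^\top d\ge0$. By (4), we have $b^\top d=0$, and $u_*-td\in U$ for small $t>0$. These points therefore lie in $U_*$, so $\|w-td\|^2\ge\|w\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives

$$w^\top d\le0\qquad\text{whenever}\quad B_L^\top d=0,\quad B_S^\top d\ge0.\tag{6}$$

First take $d=w-B\eta$. By (5), $B^\top d=0$, so $\|d\|^2=w^\top d\le0$ and $w=B\eta$.

Next take $d=B(B^\top B)^{-1}e_i$, where $e_i$ is the $i$th unit vector of $\mathbb R^k$ and $\ell<i\le k$. Then $B^\top d=e_i$, so $\eta^i=w^\top d\le0$. $\square$

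The threshold of [1] is the positive quantity

$$\varepsilon_*=\min\left\{\frac{x_*^i}{\eta^i} : i\le\ell,\ \eta^i>0\right\},\qquad \min\varnothing=+\infty.\tag{7}$$

**Theorem 1** (Evtushenko and Golikov). *Let $x_*$ solve* (1), *let $B$ have rank $k$, and let $0<\varepsilon\le\varepsilon_*$. Then:*

1) *problem* (3) *has exactly one solution $x(\varepsilon)$, namely*

$$x^L(\varepsilon)=x_*^L-\varepsilon\eta^L\ge0,\qquad x^S(\varepsilon)=-\varepsilon\eta^S\ge0,\qquad x^N(\varepsilon)=0;\tag{8}$$

2) *the dual solution nearest to $\tilde u$ is recovered from it as*

$$u_*=\tilde u+\frac{b-Ax(\varepsilon)}{\varepsilon}.\tag{9}$$

**Proof.** Define $x(\varepsilon)$ by the equalities in (8). It is nonnegative by (7) and Lemma 1. The lemma also gives $b-Ax(\varepsilon)=\varepsilon B\eta=\varepsilon w$, which is (9).

Substitute $c=v_*+A^\top u_*$ in (3) and complete the square:

$$\begin{aligned}H(x,\tilde u,\varepsilon)&=f_*+v_*^\top x-w^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon}\\[2pt]&=f_*-\frac{\varepsilon\|w\|^2}{2}+v_*^\top x+\frac{\|b-Ax-\varepsilon w\|^2}{2\varepsilon}.\end{aligned}\tag{10}$$

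The last two terms are nonnegative on $\mathbb R^n_+$, and both vanish at $x(\varepsilon)$. Hence the solutions of (3) are exactly the points $x\ge0$ at which both vanish, that is, those with

$$x^N=0,\qquad Bx^B=b-\varepsilon w.\tag{11}$$

The columns of $B$ are independent, so $x(\varepsilon)$ is the only such point. $\square$

**Remark 1.** In [1] the stated hypothesis is that $x_*$ is unique, and $\operatorname{rank}B=k$ is asserted as a consequence before $\eta$ is defined. In fact the implication runs only the other way. Every solution $x$ of (1) has $v_*^\top x=0$, hence $x^N=0$ and $Bx^B=b$. So the rank condition makes $x_*$ unique.

To see that the converse fails, take

$$A=(1\ \ 1),\qquad b=0,\qquad c=0,\qquad \tilde u=1.$$

Here $x_*=0$ is the only feasible point, $U_*=(-\infty,0]$ and $u_*=0$. Thus $B=A$, and the inverse in (5) does not exist. Moreover, $H=-\sigma+\sigma^2/(2\varepsilon)$, where $\sigma$ is the sum of the two coordinates of $x$. The solutions of (3) therefore fill the segment $\{x\ge0:\sigma=\varepsilon\}$ for every $\varepsilon>0$.

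The rank condition must thus be read as part of the theorem of [1]. Theorem 1 covers every case in which the formulas of that theorem are defined. Theorem 2 below shows what remains true in the other cases.

**Remark 2.** Identity (10) also shows that the threshold is sharp when $B$ has rank $k$. Let $\varepsilon>0$, and suppose that some solution $x$ of (3) recovers $u_*$, that is, $b-Ax=\varepsilon w$. If $x^i>0$ for some $i>k$, then decreasing $x^i$ by a small $t>0$ changes $H$ by $-tv_*^i+O(t^2)<0$, which is impossible. Hence $x^N=0$ and $Bx^B=B(x_*^B-\varepsilon\eta)$. It follows that $x_*^L-\varepsilon\eta^L=x^L\ge0$, so $\varepsilon\le\varepsilon_*$.

$\boxed{\mathbf{2.}}$ We now allow $B$ to have any rank, and we also treat the regularized dual problem

$$\max_{u\in U}g(u),\qquad g(u)=b^\top u-\frac{\varepsilon}{2}\|u-\tilde u\|^2.\tag{12}$$

For this extension we use Farkas' lemma in the following form: if $w^\top d\le0$ for every $d$ with $M^\top d\le0$, then $w=My$ for some $y\ge0$.

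**Theorem 2.** *Let $x_*$ be any solution of* (1). *There is a vector $\eta\in\mathbb R^k$ with $B\eta=w$ and $\eta^S\le0$. Use any such vector in* (7) *and* (8). *Then for $0<\varepsilon\le\varepsilon_*$:*

1) *$x(\varepsilon)$ solves* (3), *and every solution $x$ of* (3) *satisfies $u_*=\tilde u+(b-Ax)/\varepsilon$;*

2) *$u_*$ is the only solution of* (12).

**Proof.** The derivation of (6) did not use the rank of $B$, so Farkas' lemma with $M=[B_L\mid -B_L\mid -B_S]$ provides $\eta$. The proof of Theorem 1 now applies unchanged up to and including (11). This gives 1).

Let $u\in U$. Since $x(\varepsilon)\ge0$ and $v_*^\top x(\varepsilon)=0$,

$$0\le(c-A^\top u)^\top x(\varepsilon)=(u_*-u)^\top Ax(\varepsilon)=(u_*-u)^\top(b-\varepsilon w).$$

Therefore

$$g(u_*)-g(u)=(u_*-u)^\top(b-\varepsilon w)+\frac\varepsilon2\|u-u_*\|^2\ge\frac\varepsilon2\|u-u_*\|^2,$$

which gives 2). $\square$

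When $B$ has rank $k$, assertion 2) is Theorem 2 of [1].

**Remark 3.** Exactness for sufficiently small $\varepsilon$ is classical. See [2] for finite termination of the multiplier method, [3] for recovery of a multiplier from one quadratic penalty minimization, and [4] for perturbed linear programs such as (12). The piecewise linear path of penalty minimizers is studied in [5]. An exact regularization threshold over a polytope, expressed through its vertices, is obtained in [6].

The closest arguments known to us are that of [1] and the proof of an analogous result for the Lasso in [7, Lemma 1 and Theorem 1], where full rank is assumed explicitly. Both invoke Lagrange multipliers for the nearest-point problem and then check a second optimality system for the penalized problem. In [1], the first system has $n+1$ multipliers and is solved with an orthogonal projector. The second is written with $x^N=0$ already inserted, so a further argument is needed to exclude other minimizers. In the proof of Theorem 1 above, two substitutions in (6) replace the first system. Identity (10) replaces the second, and gives optimality and uniqueness together.

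Neither device is new. The directions in Lemma 1 come from the textbook treatment of independent active constraints (see, e.g., [8]). Completing the square about a dual solution is familiar from error estimates for variational regularization, as in [9]. Our contribution is to combine them into a direct proof of Theorem 1 and to clarify its hypothesis.
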